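# A Trichotomy for Incremental Subgradient Splitting Methods in Fractional Programming with Fixed-Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incremental subgradient splitting for several convex-over-concave ratios on the common fixed-point set of firmly nonexpansive operators. The Dinkelbach direction of a ratio may be multiplied by any positive weight. This choice does not affect convergence for one ratio, and we ask which choices work for several. We classify all smooth weights that depend on the numerator, the denominator and the inner products of their subgradients. One explicit family produces gradient fields and a second produces monotone fields. Every other weight is universal: up to a constant factor, it produces every smooth vector field on a $k$-dimensional convex body using $k+1$ ratios, and this number is optimal. We then determine exactly which weights guarantee a rest point among the cluster points of the iterates. All remaining weights fail with two ratios on a disc. The method of Prangprakhon and Nimana is universal, and its dynamics can be prescribed independently of the objective. Multiplying each of its steps by the sum of the numerator and the denominator makes the vector of ratios converge to a Pareto-efficient value.

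**Key words:** Fractional programming, Sum-of-ratios, Incremental subgradient method, Fixed-point set, Monotone operator, Universality.

## 1 Introduction

Fractional programming models often involve several measures of efficiency, each a ratio of two functions of the same decision variable. When there are many ratios and constraints, it is convenient to process them one at a time. We consider the data of the problem

$$
\text{minimize}\quad F(x):=\sum_{i=1}^m\frac{f_i(x)}{g_i(x)}\qquad\text{subject to}\quad x\in C:=\bigcap_{i=1}^m\operatorname{Fix}T_i, \tag{SP}
$$

under the following assumptions:

- **(A1)** each $T_i:\mathbb R^k\to\mathbb R^k$ is firmly nonexpansive, and $C\neq\emptyset$;
- **(A2)** each $f_i:\mathbb R^k\to\mathbb R$ is convex, and each $g_i:\mathbb R^k\to\mathbb R$ is concave;
- **(A3)** $f_i\ge0$ and $g_i>0$ on a closed convex set $X\supset\operatorname{Im}T_m$.

We write $\theta_i:=f_i/g_i$ and $\theta:=(\theta_1,\dots,\theta_m)$. A point $x\in C$ is *efficient* if no $z\in C$ satisfies $\theta(z)\le\theta(x)$ componentwise with $\theta(z)\ne\theta(x)$.

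### 1.1 Splitting Methods for Fractional Programming

Dinkelbach [10] minimizes one ratio through the convex functions $f-tg$, and Boţ and Csetnek [5] replaced his subproblems by splitting steps. Prangprakhon and Nimana [19] treat nonsmooth data and fixed-point constraints by stepping along a subgradient of $f-tg$, where $t$ is the current value of the ratio. We call this subgradient the *Dinkelbach direction*. Their *incremental fixed-point subgradient splitting method* (IFSSM) takes one such step for each ratio in turn. A related federated method for bilevel problems appears in [2].

Writing $f/g$ as $(2f)/(2g)$ doubles the Dinkelbach direction, so the ratio does not determine its length. For one ratio, this only changes the step size. For several ratios, the relative lengths determine where the iterates go. This leads to our question:

> By which weights, computed from the current first-order data of each ratio, can the Dinkelbach directions be multiplied so that the incremental method converges?

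### 1.2 Existing Results for Several Ratios

Theorem 16 of [19] asserts that a subsequence of the IFSSM converges to a solution of (SP). This assertion is false, as a one-dimensional example in Section 5.1 shows. Its failure has a precedent: Falk and Palocsay [12] refuted the parametric approach to sums of ratios proposed by Almogy and Levin [1]. Moreover, (SP) is NP-hard [13]. We therefore ask only that the method approach its own rest points, all of which are efficient.

Hu, Yu and Yang [15] prove convergence of a normalized incremental method when the components have a common minimizer. Boţ, Dao and Li [6] obtain stationary points by proximal steps when each ratio has its own block of variables. Moreau-envelope estimates cover subgradient and incremental methods for weakly convex functions [8,16]. For *affine* numerators and denominators, an optimality condition of Malivert describes the efficient points through monotone affine variational inequalities; see Yen and Phuong [21]. This is the closest precedent for our monotone family.

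### 1.3 Aggregation of Convex Problems

The Sonnenschein–Mantel–Debreu theorem [20,17,9] says that the aggregate excess demand of utility-maximizing consumers is essentially arbitrary. Ekeland and Nirenberg [11] study the related local representation of a vector field as a positive combination of gradients of convex functions. From this literature we borrow the idea of varying the coefficients of a positively spanning family, and the dimension count that bounds the size of such a family.

In our setting the coefficients are not free. They are determined by the fractions, whose numerators must remain convex and whose denominators must remain concave. We are not aware of an earlier classification of such weights.

### 1.4 Contributions of the Paper

In the following, $\phi$ denotes a smooth positive function on $[0,\infty)$.

1. **Trichotomy (Theorem 12).** Every weight is of exactly one of three types: *potential*, of the form $\phi(\theta_i)/g_i$; *monotone*, of the form $\phi(\theta_i)g_i$ with $\phi$ nondecreasing; or *universal*. A universal weight realizes every smooth vector field in $k$ variables with $k+1$ ratios, and $k$ ratios do not suffice.

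2. **All convergent weights (Theorem 14).** A weight guarantees a rest point among the cluster points if and only if it is potential, or monotone with $\phi$ strictly increasing. Every other weight fails already for two ratios.

3. **A convergent modification of the IFSSM (Theorem 8).** For monotone weights with $\phi$ strictly increasing, such as $f_i+g_i$, the whole sequence $\theta(x^n)$ converges to an efficient value independent of the initial point. This requires no smoothness, strong convexity, common minimizer or error bound.

4. **The dynamics of the IFSSM (Theorem 13).** Its mean field and its objective, up to an additive constant, can be prescribed independently. The optimal number of ratios for this is $k+2$.

### 1.5 Organization

Section 2 introduces weights and rest points. Section 3 presents the weighted method and its convergence analysis. Section 4 proves the classification. Section 5 gives three explicit examples, and Section 6 concludes.

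## 2 Preliminaries

We denote the metric projection onto $C$ by $P_C$, and *smooth* means $C^\infty$. A *convex body* is a compact convex set with nonempty interior. We use the following standard facts [3]. A firmly nonexpansive operator $T$ is nonexpansive, has a closed convex fixed-point set, and satisfies

$$\|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2\qquad(z\in\operatorname{Fix}T).$$

Real-valued convex functions on $\mathbb R^k$ obey the subdifferential sum rule. On bounded sets they are Lipschitz and have bounded subgradients.

Let $\mathbb S^2_+$ be the cone of positive semidefinite $2\times2$ matrices.

**Definition 1.** A *weight* is a positive function $w(t,s,G)$ on $[0,\infty)\times(0,\infty)\times\mathbb S^2_+$ that extends smoothly to an open neighbourhood of this set. It is a *value weight* if it does not depend on $G$. It is

- *potential* if $w=\phi(t)/s$;
- *monotone* if $w=\phi(t)s$ with $\phi$ nondecreasing;
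- *strictly monotone* if $w=\phi(t)s$ with $\phi$ strictly increasing.

Given $x\in X$, choose $f_i'(x)\in\partial f_i(x)$ and $h_i'(x)\in\partial(-g_i)(x)$, and let $G_i(x)$ be the Gram matrix of these two vectors. Put

$$d_i(x):=f_i'(x)+\theta_i(x)h_i'(x),\qquad w_i(x):=w(\theta_i(x),g_i(x),G_i(x)).$$

For differentiable data, $d_i=g_i\nabla\theta_i$. We call $x\in C$ a *rest point* if, for some choice of the subgradients,

$$\Big\langle\sum_{i=1}^m w_i(x)d_i(x),\,z-x\Big\rangle\ge0\qquad\text{for all }z\in C.$$

The set of rest points is denoted by $\mathcal E$. For a value weight we also define, for $x,z\in X$,

$$B(x,z):=\sum_{i=1}^m w_i(x)\big(f_i(z)-\theta_i(x)g_i(z)\big)=\sum_{i=1}^m w_i(x)g_i(z)\big(\theta_i(z)-\theta_i(x)\big).$$

This function is continuous, is convex in $z$, and vanishes when $z=x$.

**Lemma 2.** *For all $x,z\in X$,*

$$\langle d_i(x),z-x\rangle\le g_i(z)\big(\theta_i(z)-\theta_i(x)\big). \tag{1}$$

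*Every rest point is efficient. For a value weight, $x\in C$ is a rest point if and only if $B(x,z)\ge0$ for all $z\in C$.*

**Proof.** The convex function $f_i-\theta_i(x)g_i$ vanishes at $x$ and has the subgradient $d_i(x)$ there, which gives (1). If $\theta(z)\le\theta(x)$ and $\theta(z)\neq\theta(x)$, then (1) gives $\sum_i w_i(x)\langle d_i(x),z-x\rangle<0$. This proves the second assertion. By the sum rule, the definition of a rest point is the optimality condition for $x$ to minimize $B(x,\cdot)$ over $C$. ∎

We call a pair $(f,g)$ *admissible* on a compact convex set $K$ if both functions are smooth near $K$ and

$$f>0,\qquad g>0,\qquad \nabla^2f\succ0,\qquad\nabla^2g\prec0\qquad\text{on }K.$$

The next lemma allows us to use such pairs as data for (SP).

**Lemma 3.** *If $u$ is smooth near a compact convex set $K$ and $\nabla^2u\succ0$ on $K$, then $u$ agrees near $K$ with a real-valued convex function on the whole space.*

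**Proof.** The Hessian is positive definite on a compact convex neighbourhood $K'$ of $K$. Take $x\mapsto\max_{y\in K'}\{u(y)+\langle\nabla u(y),x-y\rangle\}$. ∎

## 3 Weighted Incremental Fixed-Point Subgradient Splitting Method

Each weight $w$ defines the following method.

---

**Algorithm 1: Weighted IFSSM**

**Initialization:** Select step sizes $\eta_n>0$ and a point $x^1\in X$.

**Step 1.** Set $x^{0,n}=x^n$.

**Step 2.** For $i=1,\dots,m$, choose $f'_{i,n}\in\partial f_i(x^{i-1,n})$ and $h'_{i,n}\in\partial(-g_i)(x^{i-1,n})$, with Gram matrix $G_{i,n}$. Compute

$$d_{i,n}=f'_{i,n}+\theta_i(x^n)h'_{i,n},\qquad w_{i,n}=w(\theta_i(x^n),g_i(x^n),G_{i,n}),$$

$$x^{i,n}=T_i\big(x^{i-1,n}-\eta_nw_{i,n}d_{i,n}\big).$$

**Step 3.** Set $x^{n+1}=x^{m,n}$, increase $n$ by one, and return to Step 1.

---

**Remark 4.**

(i) The IFSSM is the case $w\equiv1$, which is neither potential nor monotone. The strictly monotone weight $w=(1+t)s$ gives $w_{i,n}=f_i(x^n)+g_i(x^n)$ and needs no additional function evaluations.

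(ii) In [19] the sign conditions are imposed on $\bigcap_i\operatorname{Im}T_i$, which need not contain the iterates. Assumption (A3) ensures that $\theta_i(x^n)$ is defined and nonnegative. All our counterexamples satisfy both sets of assumptions.

**Assumption 5.** We have $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$, and the sequence $\{x^n\}$ is bounded.

These are the conditions used in [19]. Boundedness is automatic when $T_m$ has bounded range. We call a weight **convergent** if, for all data satisfying (A1)–(A3), every sequence generated under Assumption 5 has a cluster point in $\mathcal E$.

We begin with a version of the basic inequality for incremental methods [18]. Put $\Delta_n:=\operatorname{dist}(x^n,C)$.

**Lemma 6.** *Under Assumption 5, $\Delta_n\to0$. Moreover, there is $L>0$ such that, for all $z\in C$ and all $n$,*

$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2+2\eta_n\sum_{i=1}^m w_{i,n}\big(f_i(z)-\theta_i(x^n)g_i(z)\big)+L\eta_n(\eta_n+\Delta_n). \tag{2}$$

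*For a value weight, the sum in (2) equals $B(x^n,z)$.*

**Proof.** The pairs $(\theta_i(x^n),g_i(x^n))$ lie in a compact subset of $[0,\infty)\times(0,\infty)$. By induction on $i$, the subgradients, the weights $w_{i,n}$ and the points $x^{i,n}$ are bounded. Hence $\|x^{n+1}-Tx^n\|=O(\eta_n)$, where $T:=T_m\cdots T_1$.

For $x\in\mathbb R^k$, put $y^0:=x$ and $y^i:=T_iy^{i-1}$. Firm nonexpansiveness, used with the point $P_Cx$, gives

$$\operatorname{dist}(Tx,C)^2\le\operatorname{dist}(x,C)^2-\sum_{i=1}^m\|y^i-y^{i-1}\|^2. \tag{3}$$

The last sum is positive unless $x\in C$. Let $\Delta:=\limsup_n\Delta_n$, and choose $n_j$ with $\Delta_{n_j+1}\to\Delta$ and $x^{n_j}\to\bar x$. Then

$$\operatorname{dist}(T\bar x,C)=\Delta\ge\operatorname{dist}(\bar x,C).$$

By (3), $\bar x\in C$, and so $\Delta=0$.

Next, $\|x^{i,n}-P_Cx^n\|\le\Delta_n+O(\eta_n)$, and hence $\|x^{i,n}-x^n\|=O(\eta_n+\Delta_n)$. The convex functions $\psi_{i,n}:=f_i-\theta_i(x^n)g_i$ are uniformly Lipschitz on bounded sets and vanish at $x^n$. Therefore

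$$\langle d_{i,n},z-x^{i-1,n}\rangle\le\psi_{i,n}(z)-\psi_{i,n}(x^{i-1,n})\le\psi_{i,n}(z)+O(\eta_n+\Delta_n),$$

uniformly in $z$. Insert this into

$$\|x^{i,n}-z\|^2\le\|x^{i-1,n}-z\|^2+2\eta_nw_{i,n}\langle d_{i,n},z-x^{i-1,n}\rangle+\eta_n^2w_{i,n}^2\|d_{i,n}\|^2$$

and sum over $i$. ∎

For $m=1$, every weight succeeds. Indeed, $w_{1,n}$ is bounded away from zero, so (2) gives $\liminf_n\theta_1(x^n)\le\theta_1(z)$ for all $z\in C$. Some cluster point therefore minimizes $\theta_1$ over $C$, and such a point is a rest point.

### 3.1 Convergence for Potential Weights

The following proof adapts the Moreau-envelope argument of [8,16] to iterates that need not be feasible.

**Theorem 7.** *Let $w=\phi(t)/s$, let $\Phi'=\phi$, and put $\Psi:=\sum_i\Phi\circ\theta_i$. Then $\mathcal E$ consists of the points $x\in C$ whose directional derivatives satisfy $\Psi'(x;z-x)\ge0$ for all $z\in C$. Under Assumption 5, a subsequence of $\{x^n\}$ converges to such a point.*

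**Proof.** We have

$$B(x,z)=\sum_i\phi(\theta_i(x))\,\frac{g_i(z)}{g_i(x)}\,\big(\theta_i(z)-\theta_i(x)\big).$$

On a compact convex set $K\subset X$, the functions $g_i$ and $\theta_i$ are Lipschitz and $g_i$ is bounded away from zero. Taylor's formula for $\Phi$ thus gives $\rho>0$ such that

$$|B(x,z)-\Psi(z)+\Psi(x)|\le\rho\|x-z\|^2\qquad(x,z\in K). \tag{4}$$

Hence $\Psi$ and $B(x,\cdot)$ have the same derivatives at $x$ in feasible directions. The first assertion follows from Lemma 2.

Choose $R$ with $\|x^n\|\le R-1$ and $\|P_Cx^n\|\le R-1$ for all $n$. Take $K:=\{x\in X:\|x\|\le R\}$, and define

$$\mathcal M(x):=\min_{z\in C\cap K}\{\Psi(z)+(\rho+1)\|x-z\|^2\}.$$

Let $z^n$ attain this minimum for $x=x^n$. Comparison with $P_Cx^n$ shows that $\mathcal M(x^n)\le\Psi(x^n)+o(1)$. By (4),

$$B(x^n,z^n)\le-\|x^n-z^n\|^2+o(1).$$

Now (2), with $z=z^n$, yields

$$\mathcal M(x^{n+1})\le\mathcal M(x^n)-2(\rho+1)\eta_n\big(\|x^n-z^n\|^2-o(1)\big).$$

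Since $\mathcal M$ is bounded below and $\sum_n\eta_n=\infty$, we obtain $\liminf_n\|x^n-z^n\|=0$.

Along a subsequence, $x^n$ and $z^n$ therefore have a common limit $\bar x\in C$. The minimality of $z^n$ gives

$$\Psi(\bar x)\le\Psi(z)+(\rho+1)\|\bar x-z\|^2\qquad(z\in C\cap K).$$

As $\|\bar x\|<R$, all feasible directional derivatives at $\bar x$ are nonnegative. ∎

### 3.2 Convergence for Monotone Weights

Let $w=\phi(t)s$ be monotone. Each term of $B(x,z)$ now contains the symmetric factor $g_i(x)g_i(z)$. Consequently,

$$B(x,z)+B(z,x)=-S(x,z), \tag{5}$$

where

$$S(x,z):=\sum_i g_i(x)g_i(z)\big(\phi(\theta_i(x))-\phi(\theta_i(z))\big)\big(\theta_i(x)-\theta_i(z)\big)\ge0.$$

**Theorem 8.** *Let $w$ be monotone, and suppose that Assumption 5 holds.*

*(i) The set $\mathcal E$ is nonempty, closed and convex. It contains every cluster point of the averages*

$$\bar x^K:=\frac{\sum_{n\le K}\eta_nx^n}{\sum_{n\le K}\eta_n}.$$

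*(ii) If $w$ is strictly monotone, then $\theta$ takes a single value $\bar\theta$ on $\mathcal E$, and*

$$\operatorname{dist}(x^n,\mathcal E)\to0,\qquad\theta(x^n)\to\bar\theta.$$

*(iii) If $w$ is strictly monotone and $\sum_n\eta_n\Delta_n<\infty$, then $\{x^n\}$ converges to a point of $\mathcal E$. If also $\phi'>0$, then*

$$\min_{n\le K}\|\theta(x^n)-\bar\theta\|^2=O\Big(1\Big/\sum_{n\le K}\eta_n\Big).$$

**Proof.** (i) We use Minty's argument and the averaging technique of Bruck [7]. First,

$$\mathcal E=\{x\in C:B(z,x)\le0\text{ for all }z\in C\}. \tag{6}$$

The inclusion $\subset$ follows from (5). Conversely, let $x$ belong to the right-hand side, let $y\in C$, and put $z_\tau:=(1-\tau)x+\tau y$ for $\tau\in(0,1)$. Then

$$0=B(z_\tau,z_\tau)\le(1-\tau)B(z_\tau,x)+\tau B(z_\tau,y)\le\tau B(z_\tau,y).$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $B(x,y)\ge0$. This proves (6), which shows that $\mathcal E$ is closed and convex.

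By (2), (5) and Jensen's inequality, each $z\in C$ satisfies

$$B(z,\bar x^K)\le\frac{\|x^1-z\|^2+L\sum_{n\le K}\eta_n(\eta_n+\Delta_n)}{2\sum_{n\le K}\eta_n}\longrightarrow0.$$

Also $\operatorname{dist}(\bar x^K,C)\to0$. By (6), every cluster point of the bounded sequence $\{\bar x^K\}$ lies in $\mathcal E$.

(ii) For $x,z\in\mathcal E$, identity (5) gives $S(x,z)=0$, and hence $\theta(x)=\theta(z)$. Put $r_n:=\|\theta(x^n)-\bar\theta\|$.

For fixed $z\in\mathcal E$, we have $B(z,P_Cx^n)\ge0$, so $B(z,x^n)\ge-O(\Delta_n)$. Thus (2) and (5) give a constant $L_z$ such that

$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-2\eta_nS(x^n,z)+L_z\eta_n(\eta_n+\Delta_n). \tag{7}$$

The error terms need not be summable, so we work on blocks of indices with bounded total step size. Let $D:=\limsup_n\operatorname{dist}(x^n,\mathcal E)$, and choose $b_j\to\infty$ with $\operatorname{dist}(x^{b_j},\mathcal E)\to D$. For large $j$, let $a_j$ be the largest index such that the block $I_j:=\{a_j,\dots,b_j-1\}$ satisfies $\sum_{n\in I_j}\eta_n\ge1$. Then $a_j\to\infty$ and $\sum_{n\in I_j}\eta_n\to1$. In particular, the error terms in (2) and (7) sum to $o(1)$ over $I_j$.

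Passing to a subsequence, assume that $x^{a_j}\to\tilde x$. The point $z:=P_{\mathcal E}\tilde x$ satisfies $\|\tilde x-z\|\le D$. Summing (7) over $I_j$ gives

$$2\sum_{n\in I_j}\eta_nS(x^n,z)\le\|x^{a_j}-z\|^2-\operatorname{dist}(x^{b_j},\mathcal E)^2+o(1)\le o(1).$$

Since $\phi$ is strictly increasing, $S(x^n,z)$ is bounded away from zero on $\{n:r_n\ge\varepsilon\}$ for each $\varepsilon>0$. As $\{r_n\}$ is bounded, it follows that

$$\sum_{n\in I_j}\eta_nr_n\to0. \tag{8}$$

The indices $a\in I_j$ with $\sum_{n=a}^{b_j-1}\eta_n\ge1/2$ have total step size at least $1/2$. By (8), we can choose $a_j'$ among them with $r_{a_j'}\to0$. After passing to a further subsequence, $x^{a_j'}\to\hat x\in C$, where $\theta(\hat x)=\bar\theta$.

We then have $B(x^n,\hat x)=O(r_n)$. Inequality (2) with $z=\hat x$, together with (8), gives

$$\max_{a_j'\le n\le b_j}\|x^n-\hat x\|\to0. \tag{9}$$

Now take any $y\in C$, and sum (2) with $z=y$ over $a_j'\le n<b_j$. By (9) and the continuity of $B$,

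$$0\le2B(\hat x,y)\sum_{n=a_j'}^{b_j-1}\eta_n+o(1).$$

Hence $B(\hat x,y)\ge0$, and so $\hat x\in\mathcal E$. Since $x^{b_j}\to\hat x$, we conclude that $D=0$. Continuity of $\theta$ on $X$ gives $r_n\to0$.

(iii) The error terms in (7) are now summable. Hence $\|x^n-z\|$ converges and $\sum_n\eta_nS(x^n,z)<\infty$ for each $z\in\mathcal E$. Taking $z$ to be a cluster point proves convergence. If $\phi'>0$, then $S(x^n,z)$ is at least a fixed positive multiple of $r_n^2$, which gives the rate. ∎

**Remark 9.**

(i) The condition $\sum_n\eta_n\Delta_n<\infty$ holds if $T_m=P_C$. It also holds if each $T_i$ is the projection onto a polyhedron $C_i$, as in the sum-of-ratios experiment of [19]. In that case, Hoffman's bound [14] gives $\operatorname{dist}(x,C)\le\kappa\max_i\operatorname{dist}(x,C_i)$ for some $\kappa\ge1$. Since $\operatorname{dist}(x,C_i)\le\sum_j\|y^j-y^{j-1}\|$, inequality (3) yields

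$$\Delta_{n+1}\le\Big(1-\frac1{m\kappa^2}\Big)^{1/2}\Delta_n+O(\eta_n).$$

Thus $\{\Delta_n\}$ is square summable.

(ii) The value $\bar\theta$ is efficient but need not minimize $F$. It can be adjusted by replacing $(f_i,g_i)$ with $(c_if_i,c_ig_i)$, where $c_i>0$, which multiplies $w_id_i$ by $c_i^2$. Suppose that $x^*$ is a rest point for some other weight, whose values there are $\lambda_i$. If $c_i^2\phi(\theta_i(x^*))g_i(x^*)=\lambda_i$, then $\bar\theta=\theta(x^*)$. By Theorem 7 with $\phi\equiv1$, this includes every solution of (SP), although the required constants depend on that solution.

## 4 Classification of the Weights

A *smooth instance* is one in which $C$ is compact, $X=C$, every $T_i$ equals $P_C$, and the functions $f_i,g_i$ are smooth near $C$. Its *mean field* is

$$V(x):=\Pi\sum_{i=1}^m w_i(x)d_i(x)\qquad(x\in C),$$

where $\Pi$ is the orthogonal projection onto $\operatorname{span}(C-C)$. The rest points are the points $x\in C$ with $\langle V(x),z-x\rangle\ge0$ for all $z\in C$.

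In a smooth instance, $x^{i,n}-x^n=O(\eta_n)$. For $x\in C$, we also have $P_C(x-\eta v)=x-\eta\Pi v$ whenever the right-hand side belongs to $C$. Consequently,

$$x^{n+1}=x^n-\eta_nV(x^n)+O(\eta_n^2) \tag{10}$$

for small $\eta_n$, uniformly for $x^n$ in compact subsets of the relative interior of $C$. Thus the method is an Euler scheme for $\dot x=-V(x)$, up to second-order errors.

We call a weight **universal** if the following holds for every $k$, every convex body $C\subset\mathbb R^k$ and every smooth $W:\mathbb R^k\to\mathbb R^k$: there is a smooth instance with feasible set $C$ such that

$$V=\gamma W\quad\text{on }C$$

for some constant $\gamma>0$. The instance may be posed in $\mathbb R^k$, or in $\mathbb R^{k+2}$ with $C$ identified with $C\times\{0\}$.

### 4.1 Realization of Vector Fields

For a value weight, put

$$p:=\frac{s\,\partial_sw}{w},\qquad q:=\frac{s\,\partial_tw}{w}.$$

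If $w$ is neither potential nor monotone, there is a point $(t_0,s_0)\in(0,\infty)^2$ at which

$$p\notin\{-1,1\},\qquad\text{or}\qquad p=1\text{ and }q<0. \tag{11}$$

Otherwise, continuity would force $p\equiv-1$, or $p\equiv1$ and $q\ge0$. Integrating in $s$ shows that $w$ would be potential in the first case and monotone in the second.

Fix vectors $u_1,\dots,u_{k+1}\in\mathbb R^k$ with

$$\sum_iu_i=0,\qquad\sum_iu_iu_i^\top=I. \tag{12}$$

For example, project the standard basis of $\mathbb R^{k+1}$ onto the hyperplane of vectors with coordinate sum zero. With $\ell_i:=\langle u_i,x\rangle$ and parameters $a,c\in\mathbb R$ and $b>0$, define

$$
\begin{aligned}
\hat g_i(x)&:=s_0+a\ell_i-\tfrac b2\|x\|^2,\\
\hat f_i(x)&:=t_0(s_0+a\ell_i)+s_0\ell_i+\tfrac b2\|x\|^2+\tfrac c3\ell_i^3.
\end{aligned} \tag{13}
$$

These pairs are admissible on small balls centred at the origin.

**Lemma 10.** *Let $w$ be a value weight that is neither potential nor monotone. The parameters in (13) can be chosen so that the ratios $\theta_i:=\hat f_i/\hat g_i$ have the following property. For every sufficiently small closed ball $U$ centred at $0$, and every smooth field $Y$ of sufficiently small $C^2(U)$ norm, there are admissible pairs $(f_i,g_i)$ on $U$ such that*

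$$f_i/g_i=\theta_i,\qquad\sum_{i=1}^{k+1}w_id_i=Y\quad\text{on }U.$$

**Proof.** Take $(t_0,s_0)$ as in (11). Evaluate $p$ and $q$ there, and put $w_0:=w(t_0,s_0)$.

*Step 1: making the field of (13) vanish to second order.* We have

$$\theta_i=t_0+\frac{s_0\ell_i+\frac b2(1+t_0)\|x\|^2+\frac c3\ell_i^3}{\hat g_i}. \tag{14}$$

The weighted direction of the $i$th pair is

$$w(\theta_i,\hat g_i)\Big[\big(s_0+c\ell_i^2-a(\theta_i-t_0)\big)u_i+b(1+\theta_i)x\Big].$$

It has the form $\alpha(\ell_i,\|x\|^2)u_i+\beta(\ell_i,\|x\|^2)x$, where the smooth functions $\alpha$ and $\beta$ do not depend on $i$. Expand

$$\alpha=\alpha_0+\alpha_1\ell_i+\alpha_2\ell_i^2+\alpha_3\|x\|^2+O(\|x\|^3),\qquad\beta=\beta_0+\beta_1\ell_i+O(\|x\|^2).$$

Direct differentiation gives

$$\alpha_1=w_0\big(q+(p-1)a\big),\qquad\beta_0=w_0b(1+t_0).$$

Moreover, $\alpha_2-w_0c$ is independent of $c$, because $c$ enters (14) only at third order. By (12), the sum $\hat V$ of the weighted directions is

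$$\hat V(x)=\big(\alpha_1+(k+1)\beta_0\big)x+\alpha_2\sum_i\ell_i^2u_i+O(\|x\|^3).$$

Condition (11) allows us to choose $a$ with $q+(p-1)a<0$. Set

$$b:=-\frac{q+(p-1)a}{(k+1)(1+t_0)}>0,$$

and then choose $c$ so that $\alpha_2=0$. This gives $\hat V(x)=O(\|x\|^3)$.

*Step 2: changing the denominators while keeping the ratios.* Put $\mu(t,s):=sw(t,s)$. The pairs $(\theta_ig_i,g_i)$ have the field $\sum_i\mu(\theta_i,g_i)\nabla\theta_i$. Since $\nabla\theta_i(0)=u_i$, the matrix

$$\Lambda(x):=\sum_i\nabla\theta_i(x)\nabla\theta_i(x)^\top$$

is invertible near $0$. Also $\partial_s\mu(t_0,s_0)=w_0(1+p)\ne0$. The implicit function theorem therefore gives locally unique smooth functions $\Gamma_i(x,y)$ near $(0,0)$, with $\Gamma_i(0,0)=s_0$, such that

$$\mu(\theta_i(x),\Gamma_i(x,y))=\mu(\theta_i(x),\hat g_i(x))+\big\langle\nabla\theta_i(x),\Lambda(x)^{-1}(y-\hat V(x))\big\rangle.$$

Multiplying by $\nabla\theta_i(x)$ and summing, we obtain

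$$\sum_i\mu(\theta_i(x),\Gamma_i(x,y))\nabla\theta_i(x)=y. \tag{15}$$

By uniqueness, $\Gamma_i(x,\hat V(x))=\hat g_i(x)$. Step 1 then shows that $\Gamma_i(x,0)=\hat g_i(x)+O(\|x\|^3)$. The pair $(\theta_i\Gamma_i(\cdot,0),\Gamma_i(\cdot,0))$ thus has the same values and Hessians at $0$ as $(\hat f_i,\hat g_i)$. It is admissible on every sufficiently small ball $U$.

Admissibility is preserved by small $C^2(U)$ perturbations. Hence $g_i(x):=\Gamma_i(x,Y(x))$ and $f_i:=\theta_ig_i$ form an admissible pair when $Y$ is small in $C^2(U)$. By (15), the field of these pairs is $Y$. ∎

Suppose next that $w$ is not a value weight. By continuity, it depends on $G$ somewhere in the interior of its domain. Hence there are $t_0,s_0>0$, a matrix $G_0\succ0$ and a symmetric matrix $E$ such that

$$\frac{d}{d\tau}w(t_0,s_0,G_0+\tau E)\Big|_{\tau=0}\neq0.$$

Put $w_0:=w(t_0,s_0,G_0)$. In this case, derivatives normal to the feasible set can be used to prescribe the value of the weight.

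**Lemma 11.** *There is $\varepsilon>0$ with the following property. Let $(f,g)$ be admissible on a convex body $C\subset\mathbb R^k$, and let $\omega$ be smooth near $C$. Suppose that*

$$\max\{|f/g-t_0|,\ |g-s_0|,\ |\omega-w_0|,\ \|\nabla f\|,\ \|\nabla g\|\}<\varepsilon\quad\text{on }C.$$

*Then $(f,g)$ extends to an admissible pair on $C\times\{0\}\subset\mathbb R^{k+2}$ whose weight at $(x,0)$ is $\omega(x)$.*

**Proof.** For small $\varepsilon$, the implicit function theorem gives a smooth matrix function $G(x)=G_0+\tau(x)E\succeq G_0/2$ with

$$w(f(x)/g(x),g(x),G(x))=\omega(x).$$

We may also take $\varepsilon$ so small that the Gram matrix $\hat G(x)$ of $\nabla f(x)$ and $-\nabla g(x)$ satisfies $\hat G(x)\prec G_0/2$. The columns $v_1(x),v_2(x)$ of $(G(x)-\hat G(x))^{1/2}$ are then smooth. For $y\in\mathbb R^2$, define

$$\tilde f(x,y):=f(x)+\langle v_1(x),y\rangle+A\|y\|^2,\qquad\tilde g(x,y):=g(x)-\langle v_2(x),y\rangle-A\|y\|^2.$$

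At $(x,0)$, the Gram matrix of $\nabla\tilde f$ and $-\nabla\tilde g$ is $G(x)$. The Hessians of $\tilde f$ and $-\tilde g$ there have a positive definite upper-left block, off-diagonal blocks independent of $A$, and lower-right block $2AI$. By the Schur complement criterion and compactness, they are positive definite on $C\times\{0\}$ for large $A$. ∎

We can now prove the trichotomy.

**Theorem 12.** *Every weight is exactly one of the following: potential, monotone, universal. For a universal weight, the following statements hold:*

*(i) Every smooth field $W$ on a convex body $C\subset\mathbb R^k$ can be realized with $k+1$ ratios.*

*(ii) If $w$ is a value weight, the instance can be posed in $\mathbb R^k$, with ratios $\theta_1,\dots,\theta_{k+1}$ that do not depend on $W$.*

*(iii) If $0\in\operatorname{int}C$, the field $W(x)=-x$ cannot be realized with fewer than $k+1$ ratios.*

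**Proof.** No weight is both potential and monotone. For a potential weight, $V$ is the gradient of $\Psi$ within the affine hull of $C$. For a monotone weight, (1) and (5) give

$$\langle V(x)-V(z),x-z\rangle\ge S(x,z)\ge0.$$

Neither type is therefore universal. Suppose now that $w$ is of neither type.

**Case 1.** Let $w$ be a value weight. Take $U$ from Lemma 10, and choose $\lambda>0$ with $\lambda C\subset U$. For small $\delta>0$, apply the lemma to $Y(y):=\delta W(y/\lambda)$. The pairs $(f_i(\lambda x),g_i(\lambda x))$ are admissible on $C$, and their field is $\lambda\delta W$. Their ratios $\theta_i(\lambda x)$ do not depend on $W$.

**Case 2.** Let $w$ depend on $G$. Use (13) with $a=c=0$ and $b=1$. The Dinkelbach directions $\hat d_i$ of these pairs satisfy $\hat d_i(0)=s_0u_i$. Near $0$, define

$$\Lambda:=\sum_j\hat d_j\hat d_j^\top,\qquad\omega_i:=w_0+\Big\langle\hat d_i,\Lambda^{-1}\Big(Y-w_0\sum_j\hat d_j\Big)\Big\rangle.$$

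Then $\sum_i\omega_i\hat d_i=Y$.

Choose a small ball $U$ on which the pairs are admissible and, for $Y=0$, the first three quantities in Lemma 11 are less than $\varepsilon/2$. Choose $\lambda>0$ so small that $\lambda C\subset U$ and the gradients of $\hat f_i(\lambda x)$ and $\hat g_i(\lambda x)$ have norms less than $\varepsilon$ on $C$. Finally, take $Y(y):=\delta W(y/\lambda)$ with $\delta>0$ small. Lemma 11, applied to the dilated pairs and the functions $\omega_i(\lambda x)$, gives the mean field $\lambda\delta W$.

In both cases, Lemma 3 provides globally convex numerators and concave denominators. This proves universality, (i) and (ii).

For (iii), suppose that $V(x)=-\gamma x$ with $\gamma>0$. We claim that the vectors $\Pi d_i(0)$ span $\mathbb R^k$. Otherwise, some nonzero $x\in C$ is orthogonal to all of them. Inequality (1) at $0$ gives $\theta_i(x)\ge\theta_i(0)$. The same inequality at $x$ then gives

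$$\langle d_i(x),x\rangle\ge g_i(0)\big(\theta_i(x)-\theta_i(0)\big)\ge0.$$

Hence $\langle V(x),x\rangle\ge0$, a contradiction. The spanning vectors $\Pi d_i(0)$ are linearly dependent because $V(0)=0$. Thus $m\ge k+1$. ∎

Part (ii) says that one fixed optimization problem produces all smooth dynamics on $C$. Only the way in which its ratios are written as fractions changes. For the IFSSM, the objective can be prescribed as well.

**Theorem 13.** *Let $w\equiv1$, let $C\subset\mathbb R^k$ be a convex body, and let $W:\mathbb R^k\to\mathbb R^k$ and $F_0:\mathbb R^k\to\mathbb R$ be smooth. There is a smooth instance in $\mathbb R^k$ with $k+2$ ratios such that $V=W$ on $C$ and $F-F_0$ is constant on $C$. For every $k$, the number $k+2$ is optimal.*

**Proof.** Here $p=q=0$. In Lemma 10, take $t_0=s_0=a=1$, so that $b=1/(2k+2)$. By (14),

$$\theta_i=1+\ell_i-\ell_i^2+b\|x\|^2+O(\|x\|^3).$$

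By (12), the function $\Theta:=\sum_{i\le k+1}\theta_i$ has Hessian $-I$ at $0$. Choose $U$ so small that $\nabla^2\Theta\prec0$ on $U$. Fix $\lambda>0$ with $\lambda C\subset U$, and fix $c_0>\max_U\Theta$.

For small $\delta>0$, the function

$$\theta_{k+2}(y):=c_0+\delta F_0(y/\lambda)-\Theta(y)$$

is positive and has a positive definite Hessian on $U$. Put $g_{k+2}:=\delta$ and $f_{k+2}:=\delta\theta_{k+2}$. Obtain the first $k+1$ pairs from Lemma 10 with

$$Y(y):=\delta W(y/\lambda)-\delta\nabla\theta_{k+2}(y),$$

whose $C^2(U)$ norm is $O(\delta)$. The total field is $\delta W(y/\lambda)$, and the sum of the ratios is $c_0+\delta F_0(y/\lambda)$. The pairs

$$\Big(\frac{f_i(\lambda x)}{\lambda\delta},\ \frac{g_i(\lambda x)}{\lambda}\Big)$$

therefore have field $W$ and objective $F_0+c_0/\delta$. Extend the nonconstant functions by Lemma 3.

For optimality, let $0\in\operatorname{int}C$, $W(x)=-x$ and $F_0(x)=\|x\|^2$. Suppose that $m\le k+1$. By the proof of Theorem 12(iii), $m=k+1$ and the vectors $d_i(0)$ span $\mathbb R^k$. Their linear relations thus form a one-dimensional space. Since

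$$\sum_id_i(0)=V(0)=0,\qquad\sum_i\frac{d_i(0)}{g_i(0)}=\nabla F(0)=0,$$

all the numbers $g_i(0)$ are equal.

Put $H_i:=\nabla^2f_i-\theta_i\nabla^2g_i\succeq0$. Differentiating $d_i=\nabla f_i-\theta_i\nabla g_i$ once and $f_i=\theta_ig_i$ twice gives

$$Dd_i=H_i-\nabla g_i\nabla\theta_i^\top,\qquad g_i\nabla^2\theta_i=Dd_i+(Dd_i)^\top-H_i.$$

Summing the second identity at $0$, we obtain $2g_1(0)I=-2I-\sum_iH_i(0)$. The left-hand side is positive definite and the right-hand side is negative definite, a contradiction. ∎

### 4.2 The Convergent Weights

The next theorem answers the question of Section 1.1.

**Theorem 14.** *A weight is convergent if and only if it is potential or strictly monotone.*

*For every other weight, there is a smooth instance with two ratios, on a two-dimensional disc $C$ centred at $0$, with the following properties. Its only rest point is $0$. For each $x^1\in C\setminus\{0\}$, there is $\sigma>0$ such that, whenever $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\sigma$, the sequence $\{x^n\}$ stays bounded away from $0$ and does not converge.*

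**Proof.** Sufficiency follows from Theorems 7 and 8, so it remains to construct the instances. We take $(f_2,g_2)(x):=(f_1,g_1)(-x)$. The mean field will be $V(x)=v(x)-v(-x)$, where $v$ is the contribution of the first ratio. Put

$$J:=\begin{pmatrix}-2&2\\-2&1\end{pmatrix}.$$

**Case 1.** Let $w$ be a universal value weight, and take $(t_0,s_0)$ from (11). For $a\in\mathbb R^2$ and $H\succeq0$, set

$$g_1:=s_0+\langle a,x\rangle,\qquad f_1:=t_0g_1+s_0x_1+\tfrac12\langle Hx,x\rangle. \tag{16}$$

With $e_1=(1,0)$, we have $\nabla\theta_1(0)=e_1$ and $d_1=s_0e_1+Hx-(\theta_1-t_0)a$. Consequently,

$$\frac{Dv(0)}{w_0}=H+\begin{pmatrix}q+(p-1)a_1&pa_2\\-a_2&0\end{pmatrix}.$$

If $p\neq\pm1$, this matrix equals $J$ for

$$a_2=\frac4{1+p},\qquad h=a_2-2,\qquad H=\begin{pmatrix}h^2&h\\h&1\end{pmatrix},\qquad a_1=\frac{2+q+h^2}{1-p}.$$

If $p=1$ and $q<0$, it equals $(-q/2)J$ for $a=(0,-q)$ and $H=\operatorname{diag}(0,-q/2)$.

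**Case 2.** Let $w$ depend on $G$, and use the notation of Lemma 11. Take

$$H=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad g_1:=s_0-\tfrac b2\|x\|^2,$$

where $b>0$ satisfies $H\succ t_0bI$. Define $f_1$ by the second formula in (16). This pair is admissible near $0$, with $d_1(0)=s_0e_1$ and $Dd_1(0)=H$. Put

$$\omega_1(x):=w_0\Big(1+\frac{-7x_1+4x_2}{s_0}\Big),\qquad\omega_2(x):=\omega_1(-x).$$

Then $D(\omega_1d_1)(0)=w_0J$. Compose all these functions with a small dilation $x\mapsto\lambda x$. Lemma 11 then realizes the prescribed weights on a small disc, and $DV(0)=2\lambda^2w_0J$.

**Case 3.** Let $w$ be monotone but not strictly monotone. Then $\phi$ is constant near some $t_0>0$. Take $g_1:=1+x_2$ and $f_1:=t_0g_1+x_1$. On a small disc,

$$v(x)=\phi(t_0)(1+x_2,-x_1),\qquad V(x)=2\phi(t_0)(x_2,-x_1).$$

We now treat the three cases together. Write $x^\perp:=(-x_2,x_1)$. After shrinking the disc, there is a positive definite quadratic form $Q$ such that

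$$\langle V(x),x^\perp\rangle<0,\qquad\langle\nabla Q(x),V(x)\rangle\le0\qquad(x\in C\setminus\{0\}). \tag{17}$$

In Case 3, take $Q(x)=\|x\|^2$. In Cases 1 and 2, we have $V(x)=\gamma Jx+O(\|x\|^2)$ with $\gamma>0$. There we take $Q(x)=2x_1^2-3x_1x_2+2x_2^2$, for which

$$\langle Jx,x^\perp\rangle=\langle\nabla Q(x),Jx\rangle=-Q(x).$$

At a nonzero rest point on a disc, $V(x)$ is a multiple of $x$. By (17), the origin is therefore the only rest point.

Choose $Q_0\in(0,Q(x^1)]$ such that $\{Q\le2Q_0\}$ lies in the relative interior of $C$. If $\sigma$ is small, all steps are small. Thus $Q(x^n)>2Q_0$ implies $Q(x^{n+1})\ge Q_0$. If instead $Q(x^n)\le2Q_0$, then (10) and (17) give

$$Q(x^{n+1})\ge Q(x^n)-L'\eta_n^2,$$

with $L'$ independent of the step sizes. By induction,

$$\min\{Q(x^n),Q_0\}\ge Q_0-L'\sum_{j<n}\eta_j^2\ge Q_0/2$$

for sufficiently small $\sigma$.

Finally, suppose that $x^n\to\bar x$. Then $w_{i,n}\to w_i(\bar x)$. Inequality (2) and $\sum_n\eta_n=\infty$ imply

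$$\sum_iw_i(\bar x)\big(f_i(z)-\theta_i(\bar x)g_i(z)\big)\ge0\qquad(z\in C).$$

The left-hand side vanishes at $z=\bar x$, so its first-order optimality condition shows that $\bar x$ is a rest point. This contradicts $Q(\bar x)\ge Q_0/2$. ∎

**Remark 15.** Convergence of unaveraged forward steps for monotone problems is commonly obtained under *paramonotonicity* [4]. This requires that $\langle V(x)-V(z),x-z\rangle=0$ imply $V(x)=V(z)$. Theorem 8(ii) goes beyond that setting. With the data of Case 3 and any strictly monotone weight, $V(0,x_2)=2\phi(t_0)(x_2,0)$, so paramonotonicity fails along the second coordinate axis. The block argument in Theorem 8, a discrete form of LaSalle's invariance principle, takes its place.

## 5 Examples

The following examples are verified analytically.

### 5.1 Two Affine Ratios on an Interval

Let $C=[0,1]$, $T_1=T_2=P_C$, and

$$f_1(x)=2x,\qquad g_1=1,\qquad f_2(x)=3(1-x),\qquad g_2=3.$$

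The hypotheses of [19, Theorem 16] hold with $N=1$ and $M=3$. The objective $F(x)=1+x$ has the unique minimizer $0$. However,

$$P_C\big(P_C(1-2\eta)+3\eta\big)=1\qquad\text{for every }\eta>0,$$

so the IFSSM started at $1$ remains at the maximizer.

The error in [19] occurs in the summation over $i$ in Lemma 15(i). There, $\sum_ig_i(z)(\theta_i(z)-\theta_i(x^n))$ is replaced by $(\sum_ig_i(z))(F(z)-F(x^n))$, which is not an upper bound in general.

### 5.2 Two Quadratic-to-Linear Ratios on a Disc

For $w\equiv1$ and $t_0=s_0=1$, Case 1 of Theorem 14 gives

$$g_{1,2}(x)=1\pm(6x_1+4x_2),\qquad f_{1,2}(x)=g_{1,2}(x)\pm x_1+\tfrac12(2x_1+x_2)^2.$$

On a sufficiently small disc, the origin is the only rest point. From any other initial point, with step sizes as in Theorem 14, the IFSSM stays away from the origin and has no limit.

Now use the weight $f_i+g_i$. By symmetry, the origin is still a rest point, and it is the only point with $\theta(x)=(1,1)$. By Theorem 8, the iterates converge to it from every initial point in the disc.

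### 5.3 A Circle of Cluster Points for a Strongly Convex Objective

Let $C$ be the disc of radius $2$ centred at $0$. Theorem 13 gives an IFSSM instance with four ratios for which

$$F(x)=\|x\|^2+\text{const},\qquad V(x)=(\|x\|^2-1)x+x^\perp.$$

Put $r_n:=\big|\|x^n\|^2-1\big|$. While $r_n\le1/2$, equation (10) gives

$$r_{n+1}\le(1-\eta_n)r_n+O(\eta_n^2).$$

Suppose that $r_1\le1/2$ and that the step sizes in Assumption 5 are sufficiently small. Then $r_n\le1/2$ for all $n$, and $r_n\to0$. The polar angle changes by $-\eta_n+O(\eta_n^2)$ in each cycle. These increments tend to zero and their sum diverges. Hence the set of cluster points is the entire unit circle, while the unique minimizer is its centre.

## 6 Concluding Remarks

We have determined all smooth memoryless weights in Definition 1 for which incremental Dinkelbach steps are guaranteed to accumulate at a rest point. They are $\phi(\theta_i)/g_i$, and $\phi(\theta_i)g_i$ with $\phi$ strictly increasing. The first family yields a subsequence converging to a stationary point of a sum of transformed ratios. The second yields convergence of the whole vector of ratios to an efficient value. In the remaining monotone cases, the averages approach the rest points but the iterates may not. Every other weight, including that of the IFSSM, can reproduce an arbitrary smooth vector field.

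Two questions remain open. For weights that depend on the subgradients, our constructions use a feasible set of codimension two, and we do not know whether further convergent weights appear when the feasible set must have nonempty interior. For potential weights, we do not know whether all cluster points are stationary under (A1)–(A3) and Assumption 5 alone.

## References

[1] Y. Almogy and O. Levin, A class of fractional programming problems, *Oper. Res.* 19 (1971), 57–67.

[2] T. Arunrat and N. Nimana, Subgradient methods for a class of simple bilevel fractional programs, arXiv:2612.39451.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] J. Y. Bello Cruz and A. N. Iusem, Convergence of direct methods for paramonotone variational inequalities, *Comput. Optim. Appl.* 46 (2010), 247–263.

[5] R. I. Boţ and E. R. Csetnek, Proximal-gradient algorithms for fractional programming, *Optimization* 66 (2017), 1383–1396.

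[6] R. I. Boţ, M. N. Dao and G. Li, Inertial proximal block coordinate method for a class of nonsmooth sum-of-ratios optimization problems, *SIAM J. Optim.* 33 (2023), 361–393.

[7] R. E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.* 61 (1977), 159–164.

[8] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019), 207–239.

[9] G. Debreu, Excess demand functions, *J. Math. Econom.* 1 (1974), 15–21.

[10] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967), 492–498.

[11] I. Ekeland and L. Nirenberg, A convex Darboux theorem, *Methods Appl. Anal.* 9 (2002), 329–344.

[12] J. E. Falk and S. W. Palocsay, Optimizing the sum of linear fractional functions, in *Recent Advances in Global Optimization*, Princeton University Press, 1992, 221–258.

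[13] R. W. Freund and F. Jarre, Solving the sum-of-ratios problem by an interior-point method, *J. Global Optim.* 19 (2001), 83–102.

[14] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[15] Y. Hu, C. K. W. Yu and X. Yang, Incremental subgradient methods for minimizing the sum of quasi-convex functions, arXiv:1710.06073.

[16] X. Li, Z. Zhu, A. M.-C. So and J. D. Lee, Incremental methods for weakly convex optimization, arXiv:1907.11687.

[17] R. R. Mantel, On the characterization of aggregate excess demand, *J. Econom. Theory* 7 (1974), 348–353.

[18] A. Nedić and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, *SIAM J. Optim.* 12 (2001), 109–138.

[19] M. Prangprakhon and N. Nimana, Subgradient splitting methods for nonsmooth fractional programming with fixed-point constraints, arXiv:2509.01151 (September 2025).

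[20] H. Sonnenschein, Do Walras' identity and continuity characterize the class of community excess demand functions?, *J. Econom. Theory* 6 (1973), 345–354.

[21] N. D. Yen and T. D. Phuong, Connectedness and stability of the solution sets in linear fractional vector optimization problems, in *Vector Variational Inequalities and Vector Equilibria*, Kluwer, 2000, 479–489.
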